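\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Since}{\mathbin{\mathbf{S}}}
\newcommand{\true}{\mathbf{tt}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\val}{\mathsf{val}}

\begin{document}

\title{From LTL to Deterministic Parity Automata\\ by Numbering the Tableau}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Esparza, K\v{r}et\'insk\'y, Raskin and Sickert showed that every formula of linear temporal logic (LTL) can be translated, without Safra's construction, into a deterministic parity automaton of doubly exponential size. We give a short, self-contained proof. We drop the acceptance condition of the classical tableau and read its states, extended by one bit, as binary numbers. The run that carries the correct truth values is then eventually larger than every other run, and its states are odd exactly when the formula holds. Subset constructions with resets, one for each threshold, detect this parity. For a formula with $n$ subformulas, built with negation, conjunction, next and until, the resulting automaton has $2^{4^{n+1}}$ states and at most $2^{n+1}$ colors.
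\end{abstract}

\section{Introduction}

The tableau of an LTL formula is an automaton that guesses which subformulas hold at each position of a word, and checks that consecutive guesses fit together \cite{VW94}. Local checks cannot stop a run from postponing an eventuality forever, so the tableau carries a B\"uchi condition. This condition is the obstacle when a deterministic parity automaton (DPA) is needed, as it is in synthesis. The classical way to overcome it is the determinization of Safra and Piterman \cite{Saf88,Pit07}.

Several translations avoid that construction. Morgenstern and Schneider determinize the tableau by a method tailored to its structure \cite{MS08,MS10}. Esparza, K\v{r}et\'insk\'y, Raskin and Sickert \cite{EKRS17,EKRS22} go through limit-deterministic B\"uchi automata (LDBA). Their main theorem provides, for every LTL formula $\varphi$, a DPA with $2^{2^{\mathcal O(|\varphi|)}}$ states, which is optimal up to the constant in the top exponent \cite{KR10}. Later proofs rest on a logical decomposition of the formula \cite{EKS18}, on a normal form \cite{SE20,ERS23}, or on the natural colors of its language \cite{EK24}.

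In this paper we prove the same theorem by showing that the B\"uchi condition can be discarded. Suppose that a run of the tableau makes a wrong guess, and take an innermost subformula about which it is ever wrong. This must be an until formula, and from some point on the formula is false while the run claims that it is true. So let us write each guess as a binary number, with inner subformulas first and with digit $1$ for ``false''. Then the correct run eventually exceeds every other run. We append a last digit that remembers the initial guess for $\varphi$. Now $\varphi$ holds if and only if
\[
\max_{\text{runs }\rho}\ \liminf_{i\to\infty}\rho(i)
\]
is odd. This number is at least $k$ exactly when some run eventually stays at or above $k$, and a subset construction with resets can test that. Running the tests for all $k$ side by side yields the DPA.

The last step is known. It is the breakpoint construction of Miyano and Hayashi \cite{MH84}, applied once per threshold, as in the determinization of LimInf automata by Chatterjee, Doyen and Henzinger \cite{CDH10}. The behavior of the tableau of a single until formula is also known; see \cite[Sect.~5]{MS10}. Our contribution is the numbering that connects the two, which we have not found in earlier work. We prove every step, using only K\"onig's lemma.

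\paragraph{{\bf Structure of the paper}}
Section~2 fixes notation. Section~3 constructs a DPA from an automaton with numbered states. Section~4 numbers the tableau and concludes the proof. Section~5 compares the argument with earlier ones, and Section~6 closes the paper. The LDBA$\rightarrow$DPA translation of \cite{EKRS17} plays no part in our proof; as it has independent interest, Appendix~A verifies it separately.

\section{Preliminaries}

\paragraph{{\bf Linear temporal logic}}
Formulas over a finite set $Ap$ of propositions are given by
\[
\varphi ::= \true \mid a \mid \neg\varphi \mid \varphi\wedge\varphi \mid \X\varphi \mid \varphi\U\varphi \qquad (a\in Ap).
\]
They are evaluated at the positions of a word $w:\nat\to\Sigma$, where $\Sigma=2^{Ap}$. A proposition $a$ holds at $i$ if $a\in w(i)$, and the Boolean operators have their usual meaning. The formula $\X\alpha$ holds at $i$ if $\alpha$ holds at $i+1$. The formula $\alpha\U\beta$ holds at $i$ if $\beta$ holds at some $j\geq i$ and $\alpha$ holds at $i,\dots,j-1$. We write $w\models\varphi$ if $\varphi$ holds at $0$.

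Disjunction, $\F\alpha=\true\U\alpha$, $\G\alpha=\neg\F\neg\alpha$, release and weak until are abbreviations. Each use adds a bounded number of distinct subformulas. Hence a formula of length $|\varphi|$ has $\mathcal O(|\varphi|)$ distinct subformulas after they are expanded.

\paragraph{{\bf Parity automata}}
A DPA consists of a finite set of states, an initial state, a total transition function, and a \emph{color} in $\{1,\dots,d\}$ for each transition. It accepts a word if the least color seen infinitely often on its run is even. This is the convention of \cite{EKRS17}.

\paragraph{{\bf Numbered automata}}
Let $A=(Q,I,\Sigma,\delta)$, where $Q=\{0,\dots,N-1\}$, $I\subseteq Q$ and $\delta\subseteq Q\times\Sigma\times Q$. A \emph{run} on $w$ is an infinite sequence $\rho:\nat\to Q$ with $\rho(0)\in I$ and $(\rho(i),w(i),\rho(i+1))\in\delta$ for all $i$. A \emph{partial run} is a finite sequence with these properties; it need not extend to a run. We call $A$ a \emph{numbered automaton} if every word has at least one run, and we put
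\[
\val_A(w)=\max\Big\{\liminf_{i\to\infty}\rho(i)\ \Big|\ \rho\text{ is a run on }w\Big\}.
\]
Thus $\val_A(w)\geq k$ if and only if some run on $w$ eventually uses only states $\geq k$. In the terminology of \cite{CDH10}, this is a LimInf automaton whose weights are its states. We write $\post^\sigma(S)$ for the set of $\sigma$-successors of the states in $S$.

\section{From Numbered Automata to DPA}

Fix a numbered automaton $A$ with $N$ states. We build a DPA $B$ that accepts the words of odd value.

\subsection{Construction of the DPA}

For each threshold $k$, the automaton $B$ follows a set of partial runs as long as they stay at or above $k$. When none is left, it starts again from all states that are currently reachable.

\paragraph{{\bf States and initial state}}
The states of $B$ are the tuples $(S_0,\dots,S_{N-1})$ of subsets of $Q$. The initial state is $(I,\dots,I)$.

\paragraph{{\bf Transition function}}
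On the letter $\sigma$, the successor is $(S'_0,\dots,S'_{N-1})$, where
\[
T_k=\{q\in\post^\sigma(S_k)\mid q\geq k\},
\qquad
S'_k=\begin{cases}T_k&\text{if }T_k\neq\emptyset,\\ T_0&\text{otherwise.}\end{cases}
\]
In the second case we say that component $k$ is \emph{reset}.

\paragraph{{\bf Coloring}}
The color of the transition is the least $k\geq1$ such that component $k$ is reset, or $N$ if there is no such $k$.

\subsection{Correctness}

\begin{lemma}\label{lem:reset}
Let $0\leq k<N$. On a word $w$, component $k$ is reset only finitely often if and only if $\val_A(w)\geq k$.
\end{lemma}

\begin{proof}
Let $S_k^i$ be component $k$ after $i$ letters, so that step $i$ reads $w(i)$ and produces $S_k^{i+1}$. Component $0$ is the ordinary subset construction: $S_0^i$ is the set of states reachable from $I$ by the first $i$ letters. By induction on $i$, we have $S_k^i\subseteq S_0^i$.

``$\Rightarrow$'': Suppose that component $k$ is not reset at any step $i\geq m$. For these $i$, the set $S_k^{i+1}$ is nonempty, and each of its states is $\geq k$ and has a $w(i)$-predecessor in $S_k^i$. Follow predecessors back to $S_k^m\subseteq S_0^m$, and from there to $I$. This gives arbitrarily long partial runs whose states after position $m$ are all $\geq k$. By K\"onig's lemma, there is a run with the same property.

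``$\Leftarrow$'': Let $\rho$ be a run with $\rho(i)\geq k$ for all $i\geq m$. If component $k$ is reset at a step $i\geq m$, then $\rho(i+1)\in S_0^{i+1}=S_k^{i+1}$. Whenever $j\geq m$ and $\rho(j)\in S_k^j$, the set $T_k$ of step $j$ contains $\rho(j+1)$; so there is no reset at step $j$, and $\rho(j+1)\in S_k^{j+1}$. Hence component $k$ is reset at most once from step $m$ on. \qed
\end{proof}

\begin{proposition}\label{prop:dpa}
The DPA $B$ has $2^{N^2}$ states and at most $N$ colors. It accepts $w$ if and only if $\val_A(w)$ is odd.
\end{proposition}

\begin{proof}
The bounds hold by definition. Let $v=\val_A(w)$. By Lemma~\ref{lem:reset}, the components $1,\dots,v$ are reset finitely often, so eventually all colors are at least $v+1$. If $v+1<N$, then component $v+1$ is reset infinitely often, by the same lemma. If $v+1=N$, there is no larger color. In both cases the least color seen infinitely often is $v+1$. \qed
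\end{proof}

\section{From LTL to Parity in $2^{2^{\mathcal O(n)}}$}

Fix a formula $\varphi$. List its distinct subformulas as $\psi_1,\dots,\psi_n$, so that each comes after all its proper subformulas.

\subsection{Labelings and their first error}

A \emph{valuation} is a map $x:\{\psi_1,\dots,\psi_n\}\to\{0,1\}$. For valuations $x,y$ and a letter $\sigma$, the triple $(x,\sigma,y)$ is \emph{consistent} if the usual tableau rules hold for all subformulas of the shapes shown:
\begin{align*}
x(\true)&=1, & x(a)&=1\text{ iff }a\in\sigma,\\
x(\neg\alpha)&=\neg x(\alpha), & x(\alpha\wedge\beta)&=x(\alpha)\wedge x(\beta),\\
x(\X\alpha)&=y(\alpha), & x(\alpha\U\beta)&=x(\beta)\vee\big(x(\alpha)\wedge y(\alpha\U\beta)\big).
\end{align*}
A \emph{labeling} of $w$ is a sequence $(x_i)_{i\in\nat}$ of valuations such that every triple $(x_i,w(i),x_{i+1})$ is consistent. Put $t_i(\psi)=1$ if and only if $\psi$ holds at position $i$ of $w$. By the semantics of LTL, $(t_i)$ is a labeling. We call it the \emph{true} labeling.

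\begin{lemma}\label{lem:error}
Let $(x_i)$ be a labeling of $w$ other than the true one. Let $\psi$ be the first formula in the list such that $x_m(\psi)\neq t_m(\psi)$ for some position $m$. Then $t_i(\psi)=0$ and $x_i(\psi)=1$ for all $i\geq m$.
\end{lemma}

\begin{proof}
The two labelings agree on the proper subformulas of $\psi$ at all positions. Every rule except the last determines the values of a formula from $w$ and the values of its proper subformulas. So $\psi$ has the form $\alpha\U\beta$.

Suppose that the labelings disagree on $\psi$ at a position $i$. Both obey the last rule, with the same values for $\alpha$ and $\beta$. Hence $\beta$ is false at $i$, and they also disagree on $\psi$ at $i+1$. By induction, at every $i\geq m$ they disagree on $\psi$ and $\beta$ is false. Since $\beta$ never holds from $m$ on, neither does $\alpha\U\beta$. Thus $t_i(\psi)=0$, and therefore $x_i(\psi)=1$, for all $i\geq m$. \qed
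\end{proof}

\subsection{The numbered tableau}

For a valuation $x$ and a bit $b$, let $\langle x,b\rangle$ be the number whose binary digits, from the most significant to the least, are
\[
1-x(\psi_1),\quad 1-x(\psi_2),\quad\dots,\quad 1-x(\psi_n),\quad b.
\]
This identifies the pairs $(x,b)$ with the numbers $0,\dots,2^{n+1}-1$, which are the states of the automaton $A_\varphi$.
\begin{itemize}
\item The initial states are the numbers $\langle x,x(\varphi)\rangle$, for all valuations $x$.
\item The transitions are $\langle x,b\rangle\xrightarrow{\sigma}\langle y,b\rangle$, for all consistent $(x,\sigma,y)$ and all bits $b$.
\end{itemize}
The runs on $w$ are exactly the sequences $\rho(i)=\langle x_i,x_0(\varphi)\rangle$, where $(x_i)$ is a labeling of $w$. The true labeling gives a run on every word, so $A_\varphi$ is a numbered automaton.

\begin{example}
Write $\F\G a$ as $\varphi=\F\neg\chi$, where $\chi=\F\neg a$. We display only the digits for $\chi$ and $\varphi$ and the bit $b$; the others do not affect the comparison of two runs at a position. The word $\{a\}^\omega$ has three labelings, in which the values of $(\chi,\varphi)$ are constantly $(0,1)$, $(1,0)$ and $(1,1)$. Their digits are $101$, $010$ and $001$. The largest is odd, and $\varphi$ holds. On a word where $a$ fails infinitely often, the rules force $\chi$ to have value $1$ everywhere. Only $010$ and $001$ remain. The larger is even, and $\varphi$ fails.
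\end{example}

\begin{proposition}\label{prop:value}
For every word $w$, the number $\val_{A_\varphi}(w)$ is odd if and only if $w\models\varphi$.
\end{proposition}

\begin{proof}
Let $\tau$ be the run of the true labeling. Let $\rho$ be the run of any other labeling, and take $\psi$ and $m$ as in Lemma~\ref{lem:error}. For $i\geq m$, the numbers $\tau(i)$ and $\rho(i)$ agree in all digits before the digit for $\psi$. That digit is $1$ in $\tau(i)$ and $0$ in $\rho(i)$, so $\tau(i)>\rho(i)$. It follows that $\val_{A_\varphi}(w)=\liminf_i\tau(i)$. This number is a state visited by $\tau$, so its last digit is $t_0(\varphi)$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every LTL formula $\varphi$ with $n$ distinct subformulas (after expanding abbreviations), there is a DPA with $2^{4^{n+1}}=2^{2^{\mathcal O(|\varphi|)}}$ states and at most $2^{n+1}$ colors that accepts exactly the words satisfying $\varphi$.
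\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:dpa} to $A_\varphi$, which has $N=2^{n+1}$ states, and use Proposition~\ref{prop:value}. \qed
\end{proof}

The DPA can be generated on the fly: given a state and a letter, the definitions yield the successor and the color in time $2^{\mathcal O(n)}$.

\begin{remark}
The proof also covers the past operators $\Y$ (previous) and $\Since$ (since), to which Lidell and Piterman recently extended the LDBA route \cite{LP26}. Add the rules
\[
y(\Y\alpha)=x(\alpha),\qquad y(\alpha\Since\beta)=y(\beta)\vee\big(y(\alpha)\wedge x(\alpha\Since\beta)\big).
\]
In initial states, and at position $0$ of a labeling, require $x(\Y\alpha)=0$ and $x(\alpha\Since\beta)=x(\beta)$. If a labeling is everywhere correct on the arguments of a past formula, then it is correct on that formula, by induction on the position. So the formula $\psi$ of Lemma~\ref{lem:error} is still an until formula, and the rest is unchanged.
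\end{remark}

\section{Comparison with Earlier Proofs}

\paragraph{{\bf Through limit-deterministic automata}}
The proof in \cite{EKRS17} starts from the LTL$\rightarrow$LDBA translation of \cite{SEJK16} and its correctness theorem. It orders the runs of the LDBA by their histories and colors the run DAG, which gives a triply exponential bound. To remove one exponential, it prunes the DAG by language inclusions, proves the pruning correct, and analyzes the languages of all LDBA states. Our order is fixed in advance, and our intermediate automaton is only singly exponential, so none of these steps arises.

\paragraph{{\bf Through logical decompositions}}
The Master Theorem \cite{EKS18} and the normalization procedures \cite{SE20,ERS23} reduce LTL to Boolean combinations of simpler properties. One proves the decomposition, translates each kind of property, combines the results into a Rabin automaton, and converts its acceptance condition to parity. These proofs also exploit the subformula order. In ours, all the logical reasoning is in Lemma~\ref{lem:error}. No formula is rewritten, and no acceptance condition is converted.

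\paragraph{{\bf Through the tableau}}
Morgenstern and Schneider \cite{MS08,MS10} come closest in the shape of the construction: they start from the same tableau, and their states are tuples of sets. They retain the B\"uchi condition, and therefore need a determinization theorem for non-confluent B\"uchi automata, in which runs that have split never meet again. The numbering replaces that theorem by Lemma~\ref{lem:reset}, which is just co-B\"uchi determinization.

\paragraph{{\bf Through chains of co-B\"uchi automata}}
The languages $\{w\mid\val_{A_\varphi}(w)\geq k\}$ form a descending chain of co-B\"uchi languages. Ehlers and Schewe \cite{ES22} use such chains as a canonical representation, and products like that of Section~3 are a known way to turn them into DPA; see \cite{Ehl26}. Ehlers and Khalimov \cite{EK24} compute the canonical chain, and a DPA, from an LTL formula. They use alternating automata for the formula and its negation, B\"uchi automata derived from both, a machine tracking suffix languages, and an induction over the levels of the chain. Our chain is not canonical, but each of its levels is simply the tableau with a threshold.

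\paragraph{{\bf Size}}
Theorem~\ref{thm:main} gives the same asymptotic bound as \cite{EKRS17}, where the estimate is likewise $2^{\mathcal O(m^2)}$ for some $m=2^{\mathcal O(|\varphi|)}$. It does not give the best known constant in the top exponent: Piterman's construction \cite{Pit07}, applied to a tableau with $\mathcal O(n2^n)$ states, yields $2^{\mathcal O(n^22^n)}$ states. We have not implemented our translation and make no claim about its size in practice.

\section{Conclusion}

Among the runs of the tableau, the correct one is singled out by a fixed order on the states. This reduces the doubly exponential translation from LTL to DPA to two short lemmas, one on the first error of a labeling and one on a subset construction with resets. A natural next question is how many of the thresholds can be dropped for formulas that arise in synthesis.

\appendix
\section{From LDBA to DPA}

The construction below and the idea of its proof are those of \cite{EKRS17}. We only rephrase them with lists in place of run DAGs. Nothing in this appendix is used for Theorem~\ref{thm:main}.

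An LDBA is a nondeterministic automaton with states $Q$ and a subset $Q_d\subseteq Q$, such that each state of $Q_d$ has exactly one successor per letter, and that successor is in $Q_d$. Some transitions within $Q_d$ are accepting, and a word is accepted if some run takes accepting transitions infinitely often. As in \cite{EKRS17}, the initial state $q_0$ lies outside $Q_d$.

\begin{proposition}[\cite{EKRS17}]
Every LDBA with $n$ states has an equivalent DPA with $2^{\mathcal O(n\log n)}$ states and at most $2|Q_d|+1$ colors.
\end{proposition}

\begin{proof}
A state of the DPA is a pair $(s,\ell)$, where $s\subseteq Q\setminus Q_d$ and $\ell$ is a list of distinct states of $Q_d$. There are at most $2^n(n+1)^n$ such pairs. Initially $s=\{q_0\}$ and $\ell$ is empty. On a letter $\sigma$, the new set is $\post^\sigma(s)\setminus Q_d$. To obtain the new list, replace each entry of $\ell$ by its successor, append $\post^\sigma(s)\cap Q_d$ in a fixed order, and delete each entry that repeats an earlier one. A position $j\leq|\ell|$ signals $2j-1$ if its entry is deleted, and $2j$ if its entry takes an accepting transition. The color is the least signal, or $2|Q_d|+1$ if there is none. By induction, $s$ and $\ell$ together hold exactly the states reachable by the letters read so far.

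Suppose that the least color seen infinitely often is $2j$. Take a step of color $2j$ after which no smaller color occurs. From this step on, no entry at a position $\leq j$ is deleted. So the $j$-th entry follows a run of the LDBA, and this run takes an accepting transition at each later step of color $2j$.

Conversely, take an accepting run. Once it is in $Q_d$, the position of its state in the list never increases, and it decreases whenever an entry at or before that position is deleted. So the position is eventually a constant $j$. From then on no odd color below $2j$ occurs, while colors $\leq 2j$ occur infinitely often. Hence the DPA accepts. \qed
\end{proof}

\end{document}
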